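\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Val}{\mathbf{Val}}
\newcommand{\LP}{\mathbf{LP}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\BPT}{\mathbf{BPTIME}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\agr}{\operatorname{agr}}
\let\epsilon\varepsilon
\let\phi\varphi

\begin{document}

\title{An Arctangent Law for $\ell_1$ Robustness Verification of
Linear Classifier Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Arctangent Law for Classifier Ensembles}
\institute{}
\maketitle

\begin{abstract}
We determine how well an ensemble of binary linear classifiers can be verified
in polynomial time against randomized $\ell_1$-bounded attacks. Let $N$ be the
smaller of the input dimension and the ensemble size. Suppose that, at one data
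point, some $\epsilon$-bounded attack misleads every member with probability
$\alpha$. For fixed $\kappa>0$ and $N\to\infty$, a linear program followed by
Cauchy noise finds an attack bounded by $\kappa\epsilon\ln N$ that misleads
every member with probability $\frac1\pi\arctan(\pi\kappa\alpha)-o(1)$. We prove
that no polynomial-time algorithm exceeds this probability by a constant, for
any $\kappa>0$ and $0<\alpha<1$, unless
$\NP\subseteq\BPT(n^{O(\log\log n)})$. Under the same assumption, the smallest
attack bound that suffices for a probability $\alpha<1/2$ has approximation
threshold $\frac{\tan(\pi\alpha)}{\pi\alpha}\ln N$. For arbitrary data sets, the
best approximation ratio for the misclassification value with the enlarged bound
is $\frac1\pi\arctan(\pi\kappa)$, up to an arbitrarily small additive error. With
a further constant factor in the attack bound, the algorithm also applies to ReLU
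networks whose correctly classified regions are convex.
\end{abstract}

\section{Introduction}
Small perturbations of an input can change the decision of a learned classifier.
One proposed defense keeps several classifiers and hides from the attacker which
of them will answer~\cite{perdomo,pinot}. A perturbation that misleads one member
of such an \emph{ensemble} may leave the others unaffected, so a good attacker has
to randomize as well.

Gross, Jansen, P\'erez and Raaijmakers~\cite{gross} turned this game into a
verification problem. An ensemble is \emph{$\epsilon,\alpha$-robust} if every
randomized attack of $\ell_1$ norm at most $\epsilon$ leaves some member with an
expected loss below $\alpha$. They proved that checking this property is
$\NP$-hard, solved small instances with SMT and MILP encodings, and named
scalability as a goal for future work. We ask what a verifier that does scale can
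guarantee.

Their hardness proof starts from the hardness of verifying a single
network~\cite{katz}. To isolate the difficulty caused by the ensemble, we consider
members whose correctly classified regions are convex. Linear classifiers with any
number of labels are of this kind, and so are input-convex networks of any depth
at points of their convex class~\cite{amos,pfrommer}. One such member is verified
exactly by evaluating it at the $2d$ vertices of the $\ell_1$ ball in $\R^d$.

For an ensemble $C$, the cost turns out to be a factor of order $\ln N$ in the
attack bound, where $N=\min\{d,|C|\}$. For binary linear members we find the whole
trade-off, asymptotically in $N$. It is governed by the function
\[
  \phi(s)=\frac1\pi\arctan(\pi s).
\]
First, we give a linear program (LP) whose value bounds the loss of every
$\epsilon$-bounded attack. If this value is below $\alpha$, the ensemble is
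provably robust. Otherwise, the solution tells us how much Cauchy noise to add to
each coordinate. At a single data point, this yields an attack bounded by
$\kappa\epsilon\ln N$ with expected loss $\phi(\kappa\alpha)-o(1)$ on every member
(Theorem~\ref{thm:alg}). The result has a version for whole data sets, and a
version for convex members that loses a constant factor in $\kappa$.

Second, and this is our main result, we show that $\phi(\kappa\alpha)$ is optimal
for every $\kappa>0$ and $0<\alpha<1$, assuming
$\NP\not\subseteq\BPT(n^{O(\log\log n)})$ (Theorem~\ref{thm:hard}). For example,
the smallest attack bound that allows loss $1/4$ at a given point can be
approximated within $(\frac4\pi+o(1))\ln N$, and the constant $4/\pi$ cannot be
lowered.

The reason for the matching bounds is simple to state. The average of $D$
independent standard Cauchy variables is again standard Cauchy, while the average
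of their absolute values is about $\frac2\pi\ln D$. Our algorithm pays this
logarithm in the norm of its attack. Our hard classifiers add up $D$ terms with
Cauchy-sized weights, and an attacker gains the logarithm only by aligning their
signs. We make this alignment as hard as solving a label-cover instance.

\subsection*{Related work}
The closest results are those of Gross et al.~\cite{gross} and of Perdomo and
Singer~\cite{perdomo}. The latter authors show that best responses to a mixture of
linear classifiers are $\NP$-hard to compute. They also treat the cases of
constantly many members and of a perturbation that misleads all members at once.
For binary linear members, the attack of Dbouk and Shanbhag~\cite{dbouk} causes
some loss whenever this is possible, and that of Gnecco Heredia et
al.~\cite{gnecco} misleads an inclusion-maximal set of members. These guarantees
do not bound an approximation ratio for the general problem. Without a bound on
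the norm, it is hard to satisfy noticeably more than half of an almost satisfiable
system of strict linear inequalities~\cite{fgkp,gr}. This agrees with the limit
$\phi(\infty)=1/2$.

Our threshold resembles Feige's threshold for set cover~\cite{feige}, but its
source is cancellation between signs. Indeed, if all weights are nonnegative, then
at a single point our LP solution, divided by $\alpha$, already misleads every
member.

Several of our tools are borrowed. Cauchy variables are the standard means of
estimating $\ell_1$ norms~\cite{indyk}. Sampling from a distribution defined by a
convex relaxation is used, with Gaussians, in beamforming~\cite{wu}. The
logarithmic growth of sums of weak-$L_1$ functions goes back to Stein and
Weiss~\cite{stein}. Our label cover is sound even on very small sets of vertices,
a one-sided form of fortification~\cite{moshkovitz,bhangale}. To keep its alphabets
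small, we start from query-efficient PCPs~\cite{hk,st} and subsample as in the
hardness of clique~\cite{hastad,zuckerman}. In between, we amplify a gap by
tensoring operator norms, as Bhaskara and Vijayaraghavan do~\cite{bv}.

\section{Preliminaries}
Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent standard Cauchy variables,
with density $1/(\pi(1+r^2))$. For fixed reals $a_j$, the sum $\sum_ja_j\xi_j$ has
the law of $(\sum_j|a_j|)\,\xi$. For $r>0$ we have
\begin{equation}\label{eq:cauchy}
\begin{gathered}
  \Pr[\xi\ge r]=\frac1\pi\arctan\frac1r\le\frac1{\pi r},\\
  \E\big[|\xi|\one_{|\xi|\le r}\big]=\frac{\ln(1+r^2)}{\pi},\qquad
  \E\big[\xi^2\one_{|\xi|\le r}\big]\le\frac{2r}{\pi}.
\end{gathered}
\end{equation}

\subsection{Classifiers}
A \emph{classifier} is a partial function from $\R^d$ to a finite set of labels.
Classifiers are given as feed-forward ReLU networks with rational weights. The
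label is the index of the largest output, and it is undefined in case of a tie. A
\emph{labelled data set} is a finite set $X\subseteq\mathbb{Q}^d$ with a true label
$c_t(x)$ for each $x\in X$. An \emph{ensemble} $C$ is a finite list of classifiers.
The \emph{safe region} of $c\in C$ at $x\in X$ is the open set
\[
  K_{c,x}=\{z\in\R^d : c(x+z)=c_t(x)\}.
\]
A perturbation $z\notin K_{c,x}$ \emph{misleads} $c$ at $x$.

\subsection{Two known results}
\begin{proposition}[H\aa stad and Khot~\cite{hk}]\label{pro:hk}
For every integer $r\ge1$ and every $\zeta>0$, satisfiability has a
polynomial-time PCP verifier that uses $O(\log n)$ random bits and non-adaptively
reads $r^2+4r$ bits of the proof. A satisfiable formula has a proof that is always
accepted. For an unsatisfiable formula, every proof is accepted with probability
at most $2^{-r^2}+\zeta$.
\end{proposition}

\begin{proposition}[Vapnik and Chervonenkis~\cite{vc}]\label{pro:vc}
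Let $w_1,\dots,w_m$, $m\ge2$, be independent copies of a random vector $w\in\R^d$.
Then
\[
  \E\sup_{z\in\R^d}\Big|\frac{|\{i:\ip{w_i}{z}\ge1\}|}{m}
  -\Pr[\ip wz\ge1]\Big|=O\Big(\sqrt{\frac{d\ln m}{m}}\Big).
\]
\end{proposition}

\section{Problem Statement}
We use the attack model of~\cite{gross}.

\begin{definition}[Attacks and their value]
A \emph{deterministic attack} is a map $\delta\colon X\to\R^d$. It is
\emph{$\epsilon$-bounded} if $\norm{\delta(x)}_1\le\epsilon$ for all $x\in X$. An
\emph{$\epsilon$-bounded randomized attack} is a finitely supported distribution
over such maps. Its \emph{misclassification value} is
\[
  \min_{c\in C}\ \frac1{|X|}\sum_{x\in X}\Pr_\delta[\delta(x)\notin K_{c,x}].
\]
We write $\Val_\epsilon$ for the largest value of an $\epsilon$-bounded randomized
attack.
\end{definition}
The maximum exists because an attack matters only through the set of pairs $(c,x)$
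at which it succeeds, and there are finitely many such sets.

\begin{definition}[Robustness and critical radius]
The ensemble is \emph{$\epsilon,\alpha$-robust} if $\Val_\epsilon<\alpha$. Its
\emph{critical radius} is $r_\alpha=\inf\{\epsilon\ge0:\Val_\epsilon\ge\alpha\}$.
\end{definition}

\begin{definition}[Convex and half-space instances]
An instance is \emph{convex} if every safe region is convex. It is a
\emph{half-space instance} if every safe region has the form $\{z:\ip wz<b\}$.
\end{definition}
Binary linear classifiers give half-space instances. For example, the one-layer
network $z\mapsto\mathrm{ReLU}(1,\ip wz)$ defines a classifier $c_w$ that outputs
label $1$ exactly when $\ip wz<1$. Convexity is a promise on the input, which we do
not need to check.

We always write $N=\min\{d,|C|\}$. The parameters $\alpha$, $\kappa$ and $\eta$ are
fixed positive rationals, and $\epsilon$ is part of the input.

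\section{Theoretical Results}
We first state the upper and the lower bound and derive the thresholds. The rest of
this section proves the lower bound. The upper bound is proved in
Sec.~\ref{sec:lp}.

\subsection{The approximation threshold}
Recall that $\phi(s)=\frac1\pi\arctan(\pi s)$, and let $\psi(s)=s/(2s+3)$. On
$[0,\infty)$ both functions are increasing, concave and $1$-Lipschitz. They vanish
at $0$ and tend to $1/2$.

\begin{theorem}[Verification by linear programming]\label{thm:alg}
For convex instances, a number $\LP_\epsilon\in[0,1]$ with
$\Val_\epsilon\le\LP_\epsilon$ can be computed in deterministic polynomial time.
Moreover, for all $\kappa,\eta>0$ there is $N_0$ such that, if $N\ge N_0$, a
randomized polynomial-time algorithm finds with probability at least $2/3$ a
$(\kappa\epsilon\ln N)$-bounded randomized attack whose value is at least
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
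\hline
 & one data point & any data set\\
\hline
half-space instances & $\phi(\kappa\,\LP_\epsilon)-\eta$
                     & $\phi(\kappa)\,\LP_\epsilon-\eta$\\
convex instances     & $\psi(\kappa\,\LP_\epsilon)-\eta$
                     & $\psi(\kappa)\,\LP_\epsilon-\eta$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\begin{theorem}[Matching hardness]\label{thm:hard}
Let $0<\alpha<1$ and $\kappa,\eta>0$. There is a randomized algorithm with running
time $n^{O(\log\log n)}$ that maps a formula of size $n$ to a bound $\epsilon$ and a
half-space instance with one data point, such that the following holds with
probability $1-o(1)$.
\begin{itemize}
\item We have $N=d\ge n$.
\item If the formula is satisfiable, then $\Val_\epsilon\ge\alpha$.
\item If it is unsatisfiable, then every $z$ with
$\norm z_1\le\kappa\epsilon\ln N$ misleads at most a fraction
$\phi(\kappa\alpha)+\eta$ of the members. In particular,
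$\Val_{\kappa\epsilon\ln N}\le\phi(\kappa\alpha)+\eta$.
\end{itemize}
\end{theorem}

We call a task \emph{hard} if a randomized polynomial-time algorithm that solves it
for all sufficiently large $N$ would imply $\NP\subseteq\BPT(n^{O(\log\log n)})$.
The value of a given attack is easy to compute. Hence, given that
$\Val_\epsilon\ge\alpha$, it is hard to find a $(\kappa\epsilon\ln N)$-bounded
attack with value above $\phi(\kappa\alpha)+\eta$.

\begin{corollary}[Critical radius]\label{cor:radius}
Consider instances with one data point. Let $0<\alpha<1/2$ and
$\kappa_\alpha=\tan(\pi\alpha)/(\pi\alpha)$.
\begin{enumerate}
\item For half-space instances and large $N$, the radius $r_\alpha$ can be
approximated within a factor $\kappa\ln N$ in deterministic polynomial time if
$\kappa>\kappa_\alpha$. This task is hard if $\kappa<\kappa_\alpha$.
\item For convex instances and large $N$, it can be approximated within
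$\kappa\ln N$ if $\kappa>3/(1-2\alpha)$.
\end{enumerate}
For $1/2\le\alpha<1$, approximating $r_\alpha$ within $\kappa\ln N$ is hard for every
$\kappa$, already on half-space instances.
\end{corollary}
\begin{proof}
Let $r$ be the least $\epsilon$ with $\LP_\epsilon\ge\alpha$, or $\infty$ if there is
none. It is the optimum of the LP in Sec.~\ref{sec:lp} with $\epsilon$ as the
variable to be minimized. Clearly $r\le r_\alpha$. If $r=0$, then every member
misclassifies the data point and $r_\alpha=0$. The conditions $\kappa>\kappa_\alpha$
and $\kappa>3/(1-2\alpha)$ say that $\phi(\kappa\alpha)>\alpha$ and
$\psi(\kappa\alpha)>\alpha$, respectively. So Theorem~\ref{thm:alg} with a small
$\eta$ gives $r_\alpha\le\kappa r\ln N$.

In both hardness claims, there are $\kappa'>\kappa$ and $\eta>0$ with
$\phi(\kappa'\alpha)+\eta<\alpha$. Theorem~\ref{thm:hard} then separates
$r_\alpha\le\epsilon$ from $r_\alpha\ge\kappa'\epsilon\ln N$.\qed
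\end{proof}

The ratio of $3/(1-2\alpha)$ to $\kappa_\alpha$ is bounded on $(0,1/2)$, as it has
finite limits at both ends. It is also the ratio
$\psi^{-1}(\alpha)/\phi^{-1}(\alpha)$. Thus the guarantees for convex instances are
optimal up to an absolute constant factor in the attack bound.

\begin{corollary}[Misclassification value]\label{cor:value}
Consider half-space instances with arbitrary data sets, and the task of finding a
$(\kappa\epsilon\ln N)$-bounded attack with value at least
$\gamma\,\Val_\epsilon-\eta$. For $\gamma=\phi(\kappa)$, every $\eta>0$ and large
$N$, it can be solved in randomized polynomial time. For every
$\gamma>\phi(\kappa)$, it is hard for some $\eta>0$.
\end{corollary}
\begin{proof}
The first claim is part of Theorem~\ref{thm:alg}. For the second, choose $\alpha<1$
and $\eta>0$ with $\gamma\alpha-\eta>\phi(\kappa)+\eta$ and apply
Theorem~\ref{thm:hard}.\qed
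\end{proof}

\subsection{Label cover with soundness on small sets}\label{sec:lc}
A \emph{label-cover instance} consists of a left-regular bipartite multigraph with
sides $V$ and $U$, a label set $\Sigma_v$ for each $v\in V$, a common label set
$\Gamma$ for $U$, and a map $\rho_e\colon\Sigma_v\to\Gamma$ for each edge $e$ at $v$.
An edge $e$ from $v$ to $u$ is \emph{satisfied} if $\rho_e$ sends the label of $v$ to
the label of $u$. For $\sigma\colon U\to\Gamma$ and $a\in\Sigma_v$, let
$\agr_\sigma(v,a)$ be the fraction of edges at $v$ that are satisfied by $a$ and
$\sigma$.

Our classifiers will each inspect $D$ vertices of $V$. An $\ell_1$ attacker may
spend the whole budget on a fraction of about $1/D$ of $V$, so we need soundness on
sets this small. To obtain the exact constant, we also need the total number of
labels to be barely larger than $D$.

\begin{proposition}\label{pro:lc}
For every $\tau>0$, a randomized algorithm with running time $n^{O(\log\log n)}$ maps
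a formula of size $n$ to an integer $D=n^{\Theta(\log\log n)}$ and a label-cover
instance such that the following holds with probability $1-o(1)$.
\begin{enumerate}
\item We have $\sum_v|\Sigma_v|\le D^{1+\tau}$ and $|\Gamma|\ge\ln D$.
\item If the formula is satisfiable, there is a random labelling that always
satisfies all edges and gives each $u\in U$ a uniformly distributed label.
\item If it is unsatisfiable, then for every $\sigma\colon U\to\Gamma$, at most a
fraction $1/(D\ln^5D)$ of the vertices $v\in V$ have a label $a$ with
$\agr_\sigma(v,a)>1/\ln^4D$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\theta=\min\{\tau/15,1/100\}$, and let $n$ be large.

\paragraph{Blocks of tests.}
By Proposition~\ref{pro:hk}, with $r$ large and $\zeta=2^{-r^2}$, there is a verifier
with a constant number $Q$ of queries and soundness at most $2^{-Q}e^{\theta Q/100}$.
Proofs are strings over $\{\pm1\}$. We may assume that each test reads $Q$ distinct
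positions, by replacing repeated queries with dummy ones.

A \emph{block} $B$ is a sequence of $t$ independent tests. It has $L=tQ$ queries,
at positions $p_1(B),\dots,p_L(B)$. Let $A_B\subseteq\{\pm1\}^L$ be the Cartesian
product of the sets of accepted answers of its tests. Let $\nu$ be the law of
$p_i(B)$ for a random block and a uniform index $i$, and let $P$ be its support. The
smallest nonzero probability $\nu_{\min}$ is at least $n^{-O(1)}$. Put $q=L/100$ and
choose $t=\Theta(\log n)$ so that
\begin{equation}\label{eq:q}
  e^{\theta q}\ge2/\nu_{\min}.
\end{equation}

Suppose the formula is unsatisfiable, and let $F\colon P\to[-1,1]$. Consider a random
proof with independent bits of means $F(p)$. A test with positions $p_1,\dots,p_Q$
reads the answer $a$ with probability $2^{-Q}\prod_i(1+a_iF(p_i))$. Applying soundness
to this proof, and multiplying over the $t$ independent tests, gives
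\begin{equation}\label{eq:moment}
  \E_B\sum_{a\in A_B}\ \prod_{i=1}^L\big(1+a_iF(p_i(B))\big)\le e^{\theta q}.
\end{equation}
For $F=0$ this says
\begin{equation}\label{eq:count}
  \E_B|A_B|\le e^{\theta q}.
\end{equation}
We can check~\eqref{eq:count} in polynomial time by listing all tests. If it fails, the
formula is satisfiable, and we replace the verifier by one that reads $Q$ fixed
positions and accepts only the all-ones answer. So we may assume~\eqref{eq:count} for
every formula.

\paragraph{Two operator norms.}
Let $\Omega$ be the set of pairs $(B,a)$ with $a\in A_B$, where $(B,a)$ has weight
$\Pr[B]$. Define $T_0,T_1\colon L_q(\nu)\to L_q(\Omega)$ by
\[
  T_0F(B,a)=\frac1L\sum_{i=1}^LF(p_i(B)),\qquad
  T_1F(B,a)=\frac1L\sum_{i=1}^La_iF(p_i(B)).
\]
Let the formula be unsatisfiable and $\norm F_\infty\le1$. By~\eqref{eq:count},
$\norm{T_0F}_q^q\le e^{\theta q}$. Apply~\eqref{eq:moment} to $F/10$ and to $-F/10$,
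and use $1+y\ge e^{y-y^2}$ for $|y|\le1/2$. We obtain
\[
  \E_B\sum_{a\in A_B}e^{10q|T_1F(B,a)|}\le2e^{q+\theta q}.
\]
Since $10y\le e^{10y-1}$, it follows that
$\norm{T_1F}_q^q\le2\cdot10^{-q}e^{\theta q}$. By~\eqref{eq:q}, every $F$ satisfies
$\norm F_\infty^q\le\frac12e^{\theta q}\norm F_q^q$. Hence
$\norm{T_0}\le e^{2\theta}$ and $\norm{T_1}\le e^{2\theta}/10$, and therefore
\begin{equation}\label{eq:norms}
  \tfrac12\big(\norm{T_0}+\norm{T_1}\big)\le0.55\,e^{0.02}<e^{-1/2}.
\end{equation}

\paragraph{Tensoring.}
Let $k=\lceil32\ln q\rceil$, $U=P^k$ and $\Gamma=\{\pm1\}^k$. A \emph{random vertex}
is a tuple $v=(B_1,\dots,B_k)$ of independent blocks. Its labels are the tuples
$(a^1,\dots,a^k,s)$ with $a^j\in A_{B_j}$ and $s\in\Gamma$. For each
$(i_1,\dots,i_k)\in\{1,\dots,L\}^k$, it has an edge $e$ to
$(p_{i_1}(B_1),\dots,p_{i_k}(B_k))$, with
\[
  \rho_e(a^1,\dots,a^k,s)=(s_1a^1_{i_1},\dots,s_ka^k_{i_k}).
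\]
If a proof $\Pi$ is always accepted, pick one uniform $s\in\Gamma$. Label each vertex
$v$ with the answers of $\Pi$ and this $s$, and label $(p_1,\dots,p_k)\in U$ with
$(s_j\Pi(p_j))_j$. This gives item~2 for any collection of vertices.

Now let the formula be unsatisfiable and fix $\sigma\colon U\to\Gamma$. For
$J\subseteq\{1,\dots,k\}$, let $\sigma_J=\prod_{j\in J}\sigma_j$ and
$s_J=\prod_{j\in J}s_j$. Let $T_J$ be the tensor product with factor $T_1$ in the
coordinates of $J$ and $T_0$ in the others. An edge to $u$ is satisfied exactly when
$\prod_j\frac12(1+s_ja^j_{i_j}\sigma_j(u))$ equals $1$, and otherwise this product is
$0$. Expanding it gives
\[
  \agr_\sigma\big(v,(a^1,\dots,a^k,s)\big)
  =2^{-k}\sum_Js_J\,(T_J\sigma_J)\big((B_1,a^1),\dots,(B_k,a^k)\big).
\]
By Fubini's theorem, the norm of a tensor product of operators between $L_q$ spaces is
at most the product of their norms. Also $\norm{\sigma_J}_q=1$. Let $G(v)$ be the
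largest agreement of a label of $v$, or $0$ if $v$ has no label. We bound the maximum of
the $q$-th powers by their sum over $a^1,\dots,a^k$ and use~\eqref{eq:norms}:
\[
  \big(\E_vG(v)^q\big)^{1/q}
  \le\Big\lVert2^{-k}\sum_J|T_J\sigma_J|\Big\rVert_{L_q(\Omega^k)}
  \le2^{-k}\big(\norm{T_0}+\norm{T_1}\big)^k\le e^{-k/2}.
\]
Put $R=e^{qk/4}=n^{\Theta(\log\log n)}$. Call $v$ \emph{bad for $\sigma$} if
$G(v)>e^{-k/4}$. By Markov's inequality, a random vertex is bad with probability at most
$1/R$. Note that $e^{-k/4}\le q^{-8}\le1/\ln^4R$.

\paragraph{Subsampling.}
Let $V$ consist of $\lceil R^{1+5\theta}\rceil$ independent random vertices, and put
$D=\lfloor R/\ln^6R\rfloor$. For a fixed $\sigma$, the Chernoff bound shows that more
than a fraction $6/R$ of $V$ is bad with probability at most $2^{-R^{5\theta}}$.
By~\eqref{eq:q}, $|U|\le\nu_{\min}^{-k}\le R^{4\theta}$, so there are at most
$2^{kR^{4\theta}}$ maps $\sigma$. A union bound gives item~3, because
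$6/R\le1/(D\ln^5D)$.

By~\eqref{eq:q} and~\eqref{eq:count}, a random vertex has at most
$2^ke^{\theta qk}\le R^{8\theta}$ labels in expectation. So with probability $1-o(1)$
the total number of labels is at most $R^{1+14\theta}\le D^{1+\tau}$. We abort if it is
larger. Finally, $|\Gamma|=2^k\ge\ln D$, and each vertex has $L^k\le R$ edges. The
instance is thus built in time $R^{O(1)}$.\qed
\end{proof}

\subsection{From label cover to ensembles}
We now prove Theorem~\ref{thm:hard}. In this subsection, asymptotic notation refers to
$D\to\infty$.

\begin{proof}[of Theorem~\ref{thm:hard}]
Choose a rational $\tau>0$ so small that $\beta=\alpha+\tau$ is less than $1$ and
\begin{equation}\label{eq:tau}
  \phi\big(\kappa\beta(1+\tau)(1+2\tau)\big)<\phi(\kappa\alpha)+\eta.
\end{equation}
Apply Proposition~\ref{pro:lc} and assume that its conclusions hold. The input space has
one coordinate for each pair $(v,a)$ with $a\in\Sigma_v$. We add unused coordinates to
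reach $d=\lfloor D^{1+\tau}\rfloor$. The only data point is $0$, with true label $1$.
Choose a rational $\epsilon$ with
\[
  1+\tau\le\tfrac2\pi\,\epsilon\ln D\le1+2\tau,
\]
and put $\Lambda=\frac\pi2\kappa(1+\tau)(1+2\tau)$. Then $\kappa\epsilon\ln d\le\Lambda$.

A \emph{random member} $c_w$ is obtained as follows.
\begin{itemize}
\item Let $u\in U$ be the endpoint of a uniformly random edge. Given $u$, draw
$e_1,\dots,e_D$ independently and uniformly from the edges at $u$. Let $v_j\in V$ be the
other endpoint of $e_j$.
\item Let $W_j=|\xi_j|/D$, and let $\widetilde W_j$ be $W_j$ rounded up to a multiple of
$D^{-2}$.
\item Draw functions $g,g_1,\dots,g_D\colon\Gamma\to\{0,1\}$. All their values are
independent, and each is $1$ with probability $\beta$.
\end{itemize}
The three items are sampled independently. The weight vector $w$ is defined by
\begin{equation}\label{eq:member}
  \ip wz=\frac{|V|}{1-\beta}\sum_{j=1}^D\widetilde W_j
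  \sum_{a\in\Sigma_{v_j}}z_{v_j,a}\,(g-g_j)\big(\rho_{e_j}(a)\big).
\end{equation}
Each $e_j$ is a uniformly random edge, and so each $v_j$ is uniform in $V$. A member can
be sampled in time $D^{O(1)}$ up to an exponentially small statistical error.

Call the member \emph{valid} if at least a fraction $\alpha$ of the labels
$\gamma\in\Gamma$ satisfy
\begin{equation}\label{eq:valid}
  g(\gamma)=1\quad\text{and}\quad
  \sum_{j=1}^D\widetilde W_j\,(1-g_j(\gamma))\ge\frac{1-\beta}{\epsilon}.
\end{equation}
We sample $d^2$ independent members and let $C$ consist of the valid ones. By
Lemma~\ref{lem:valid} below, with probability $1-o(1)$ only a fraction $o(1)$ is
discarded. In particular, $N=d$.

Suppose the formula is satisfiable. Draw the labelling of Proposition~\ref{pro:lc}. Set
$z_{v,a}=\epsilon/|V|$ if $a$ is the label of $v$, and set all other coordinates to zero.
Then $\norm z_1=\epsilon$. Fix a member of $C$ and let $\gamma$ be the label of its
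vertex $u$. All edges are satisfied, so
\[
  \ip wz=\frac{\epsilon}{1-\beta}\sum_j\widetilde W_j\,(g(\gamma)-g_j(\gamma)).
\]
This is at least $1$ whenever~\eqref{eq:valid} holds. As $\gamma$ is uniform, the member
is misled with probability at least $\alpha$. Hence $\Val_\epsilon\ge\alpha$.

Suppose the formula is unsatisfiable. By Lemma~\ref{lem:sound} below, every $z$ with
$\norm z_1\le\Lambda$ misleads a random member with probability at most
$\frac1\pi\arctan(2\beta\Lambda)+o(1)$. The main term is the left side
of~\eqref{eq:tau}. By Proposition~\ref{pro:vc}, with probability $1-o(1)$ the same bound
holds, for all these $z$ at once, for the fraction of sampled members that are misled.
Discarding the invalid members changes this fraction by $o(1)$. Finally, the value of a
randomized attack is at most its average loss over the members.\qed
\end{proof}

\subsubsection{Aligned signs.}
When $g(\gamma)=1$, all terms of the honest attack are nonnegative, and they add up to
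the required logarithm.

\begin{lemma}\label{lem:valid}
A random member is valid with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Fix $\gamma$ and consider the independent variables
$W_j\one_{W_j\le1}(1-g_j(\gamma))/(1-\beta)$. By~\eqref{eq:cauchy}, their sum has mean
$\frac1\pi\ln(1+D^2)\ge\frac2\pi\ln D\ge(1+\tau)/\epsilon$ and variance at most
$2/(\pi(1-\beta))$. Since $1/\epsilon\to\infty$, Chebyshev's inequality shows that the
second condition in~\eqref{eq:valid} fails with probability $o(1)$. By Markov's
inequality, with probability $1-o(1)$ it fails for at most a fraction $\tau/2$ of
$\Gamma$. Since $|\Gamma|\to\infty$, with probability $1-o(1)$ the first condition holds
for at least a fraction $\beta-\tau/2$.\qed
\end{proof}

\subsubsection{Unaligned signs.}
The terms in~\eqref{eq:member} are tied together by the common function $g$. We show that
for an unsatisfiable formula, $g$ can be replaced by $D$ independent copies. The terms
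then become symmetric, and their sum becomes a mixture of Cauchy variables.

\begin{lemma}\label{lem:sound}
Assume item~3 of Proposition~\ref{pro:lc}. Uniformly over all $z$ with
$\norm z_1\le\Lambda$,
\[
  \Pr_w[\ip wz\ge1]\le\frac1\pi\arctan(2\beta\Lambda)+o(1).
\]
\end{lemma}
\begin{proof}
Put $y_{v,a}=|V|z_{v,a}/(1-\beta)$ and $m_v=\sum_a|y_{v,a}|$. For a uniform $v\in V$ we
have $\E m_v\le M$, where $M=\Lambda/(1-\beta)$. For an edge $e$ at $v$, define
$f_e\in\R^\Gamma$ by $f_e(\gamma)=\sum_{a:\rho_e(a)=\gamma}y_{v,a}$, so that
$\norm{f_e}_1\le m_v$. Let $g'_1,\dots,g'_D$ be further independent copies of $g$, and set
\[
  S=\sum_{j=1}^DW_j\ip{f_{e_j}}{g-g_j},\qquad
  S'=\sum_{j=1}^DW_j\ip{f_{e_j}}{g'_j-g_j}.
\]
The sum $S$ differs from $\ip wz$ only by the rounding, so
\begin{equation}\label{eq:round}
  \E|\ip wz-S|\le M/D.
\end{equation}

\paragraph{The law of $S'$.}
Given the edges, the variables $Y_j=\ip{f_{e_j}}{g'_j-g_j}$ are independent and
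symmetric. Thus $S'$ has the law of $\frac1D\sum_j\xi_j|Y_j|$. This is the law of
$\bar Y\xi$, where $\bar Y=\frac1D\sum_j|Y_j|$ is independent of $\xi$. Since
$\E|g'_j(\gamma)-g_j(\gamma)|=2\beta(1-\beta)$, we have $\E\bar Y\le2\beta\Lambda$. The
arctangent is concave on $[0,\infty)$, so for all $r>0$,
\begin{equation}\label{eq:tail}
  \Pr[S'\le-r]=\Pr[S'\ge r]=\frac1\pi\,\E\arctan\frac{\bar Y}{r}
  \le\frac1\pi\arctan\frac{2\beta\Lambda}{r}.
\end{equation}

\paragraph{No label is preferred at $u$.}
Call $v$ \emph{light} if $m_v\le D\ln D$. For a uniformly random edge $e$ with endpoints
$v$ and $u$, define $\mu_u\in\R^\Gamma$ by
\[
  \mu_u(\gamma)=\E\big[\one_{v\text{ light}}\,|f_e(\gamma)|\ \big|\ u\big].
\]
Then $\E\norm{\mu_u}_1\le M$. Let $\sigma(u)$ be a label that maximizes $\mu_u$. Item~3
of Proposition~\ref{pro:lc} gives
\[
  \E\norm{\mu_u}_\infty
  \le\E_v\Big[\one_{v\text{ light}}\sum_a|y_{v,a}|\agr_\sigma(v,a)\Big]
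  \le\frac{M}{\ln^4D}+\frac{D\ln D}{D\ln^5D}=\frac{M+1}{\ln^4D}.
\]
From $\norm{\mu_u}_2^2\le\norm{\mu_u}_1\norm{\mu_u}_\infty$ and the Cauchy--Schwarz
inequality we get
\begin{equation}\label{eq:flat}
  \E\norm{\mu_u}_2\le(M+1)/\ln^2D.
\end{equation}

\paragraph{Comparing $S$ with $S'$.}
Fix $s\in\R$ and let
\[
  \chi(u,g)=\E\big[\exp\big(\mathrm{i}sW_1\ip{f_{e_1}}{g-g_1}\big)\ \big|\ u,g\big].
\]
Given $u$ and $g$, the summands of $S$ are independent and identically distributed. The
same holds for $S'$ given $u$. Hence $\E e^{\mathrm{i}sS}=\E[\chi^D]$ and
$\E e^{\mathrm{i}sS'}=\E[(\E_g\chi)^D]$, where $\E_g$ averages over $g$ only. Since
$|\chi|\le1$,
\[
  \big|\E e^{\mathrm{i}sS}-\E e^{\mathrm{i}sS'}\big|\le D\,\E|\chi-\E_g\chi|.
\]
Let $\mathcal E$ be the event that $v_1$ is light and $W_1\le\ln D$. By Markov's
inequality and~\eqref{eq:cauchy}, it fails with probability at most $(M+1)/(D\ln D)$.
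Define $\chi^\circ$ like $\chi$, with the factor $\one_{\mathcal E}$ inside the
expectation. Then $\E|\chi-\chi^\circ|\le(M+1)/(D\ln D)$.

By~\eqref{eq:cauchy}, $\E[W_1\one_{W_1\le\ln D}]\le(\ln D)/D$ for large $D$. The event
$\mathcal E$ does not involve $g$, and $W_1$ is independent of the edges. Therefore,
changing one value $g(\gamma)$ changes $\chi^\circ(u,g)$ by at most
$|s|\mu_u(\gamma)(\ln D)/D$. Expose the independent values of $g$ one at a time. The
resulting martingale differences are orthogonal and obey the same bounds, so
\[
  \E_g|\chi^\circ-\E_g\chi^\circ|\le|s|\,\frac{\ln D}{D}\,\norm{\mu_u}_2.
\]
Together with~\eqref{eq:flat}, these estimates give
\begin{equation}\label{eq:char}
  \big|\E e^{\mathrm{i}sS}-\E e^{\mathrm{i}sS'}\big|\le\frac{(M+1)(2+|s|)}{\ln D}.
\end{equation}

\paragraph{Conclusion.}
Fix $\zeta\in(0,1)$. Let $\omega\colon\R\to[0,1]$ be smooth and compactly supported,
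equal to $1$ on $[-1/\zeta,1-\zeta]$ and to $0$ on $[1,\infty)$. Its Fourier transform
decays rapidly, so Fourier inversion and~\eqref{eq:char} yield
$\E\omega(S)=\E\omega(S')+o(1)$. As $\omega$ is Lipschitz, \eqref{eq:round} yields
$\E\omega(\ip wz)=\E\omega(S)+o(1)$. Neither error bound depends on $z$.
By~\eqref{eq:tail},
\[
  \Pr[\ip wz\ge1]\le1-\E\omega(\ip wz)
  \le\frac1\pi\arctan\frac{2\beta\Lambda}{1-\zeta}
  +\frac{2\beta\Lambda\zeta}{\pi}+o(1).
\]
The lemma follows because $\zeta$ is arbitrary.\qed
\end{proof}

Lemmas~\ref{lem:valid} and~\ref{lem:sound} supply the two facts that were left open in the
proof of Theorem~\ref{thm:hard}.

\section{LP Encoding and Cauchy Attack}\label{sec:lp}
This section proves Theorem~\ref{thm:alg}. We describe the LP, and then turn its solution
into an attack. Asymptotic notation now refers to $N\to\infty$, with $\kappa$ and $\eta$
fixed.

\subsection{Base problem encoding}
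Call a pair $(c,x)$ \emph{correct} if $0\in K_{c,x}$. For a correct pair of a convex
instance, let $h_{c,x}(z)=\inf\{r>0:z\in rK_{c,x}\}$. This function is sublinear, and $z$
misleads $c$ at $x$ exactly when $h_{c,x}(z)\ge1$. Let $h^+_{c,x,j}$ and $h^-_{c,x,j}$ be
its values at the $j$-th unit vector and at its negative. They are the reciprocals of the
distances from $x$ to the first misclassified point along the two half-axes.

Such a distance, if finite, is the root of an affine function determined by an activation
pattern of the network. It is therefore a rational of polynomial bit length. By convexity,
bisection and continued fractions find it with polynomially many evaluations of $c$.

The LP has variables $y^+_{x,j},y^-_{x,j}\ge0$ for the expected positive and negative change
of each coordinate, and variables $t_{c,x}\in[0,1]$ for the expected losses. We let
$\LP_\epsilon$ be the maximum of $t$ subject to
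\begin{align}
  \forall x\in X.\quad&\sum_{j=1}^d\big(y^+_{x,j}+y^-_{x,j}\big)\le\epsilon
  \label{eq:lp1}\\
  \forall\text{ correct }(c,x).\quad&
  \sum_{j=1}^d\big(h^+_{c,x,j}\,y^+_{x,j}+h^-_{c,x,j}\,y^-_{x,j}\big)\ge t_{c,x}
  \label{eq:lp2}\\
  \forall c\in C.\quad&\sum_{x\in X}t_{c,x}\ge t\,|X|.
  \label{eq:lp3}
\end{align}
Given an $\epsilon$-bounded randomized attack, set
$y^\pm_{x,j}=\E\max\{0,\pm\delta(x)_j\}$ and $t_{c,x}=\Pr[\delta(x)\notin K_{c,x}]$. Then
\eqref{eq:lp1} holds. So does~\eqref{eq:lp2}, since $t_{c,x}\le\E h_{c,x}(\delta(x))$ and
$h_{c,x}$ is sublinear. This proves $\Val_\epsilon\le\LP_\epsilon$.

\subsection{Attack construction}
Assume without loss of generality that $\eta<\kappa$, and put $\kappa'=\kappa-\eta/4$. Take
an optimal solution of the LP. For each $x$, keep the values $t_{c,x}$ fixed and replace
$y^\pm_x$ by a basic solution that minimizes the left side of~\eqref{eq:lp1} subject
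to~\eqref{eq:lp2}. It has at most $|C|$ nonzero entries.

We treat each data point separately and drop the index $x$. Let $b=y^++y^-$ and
$\mu=y^+-y^-$. Then $b$ has at most $N$ nonzero entries, and
$\norm\mu_1\le\norm b_1\le\epsilon$. With an independent uniform sign $\varsigma$, define
the symmetric random vector
\begin{equation}\label{eq:attack}
  Z=\varsigma A\mu+\lambda\,(b_1\xi_1,\dots,b_d\xi_d),
  \qquad A=\sqrt{\ln N},\quad\lambda=\frac\pi2\kappa'.
\end{equation}

\begin{lemma}[Size of the attack]\label{lem:norm}
With probability $1-o(1)$ we have $\norm Z_1\le(\kappa'+o(1))\,\epsilon\ln N$.
\end{lemma}
\begin{proof}
The first term of~\eqref{eq:attack} has norm at most $\epsilon\sqrt{\ln N}$. For the second,
we may rescale and increase $b$ so that it is a probability vector on at most $N$
coordinates. Let $B=\ln N$. By~\eqref{eq:cauchy}, some $b_j|\xi_j|$ exceeds $B$ with
probability at most $2/(\pi B)$. The sum $\sum_jb_j|\xi_j|\one_{b_j|\xi_j|\le B}$ has
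variance at most $2B/\pi$ and mean
\[
  \sum_{j:b_j>0}\frac{b_j}\pi\ln\Big(1+\frac{B^2}{b_j^2}\Big)
  \le\frac2\pi\sum_{j:b_j>0}b_j\ln\frac{2B}{b_j}\le\frac2\pi\ln(2BN),
\]
as the entropy of $b$ is at most $\ln N$. By Chebyshev's inequality, the sum is at most
$(\frac2\pi+o(1))\ln N$ with probability $1-o(1)$.\qed
\end{proof}

\begin{lemma}[Success of the attack]\label{lem:success}
If $K_c$ is a half-space, then $\Pr[Z\notin K_c]\ge\phi(\kappa't_c)-o(1)$. If $K_c$ is
convex, then $\Pr[Z\notin K_c]\ge\psi(\kappa't_c)$.
\end{lemma}
\begin{proof}
If $0\notin K_c$, then by convexity $Z$ and $-Z$ cannot both lie in $K_c$. The probability
is then at least $1/2$. So assume that the pair is correct.

\paragraph{Half-spaces.}
Write $K_c=\{z:\ip wz<1\}$, so that $h^\pm_{c,j}=\max\{0,\pm w_j\}$. Put
$a=\sum_j|w_j|b_j$ and $m=\ip w\mu$. Then $|m|\le a$, and constraint~\eqref{eq:lp2} reads
$a+m\ge2t_c$. The variable $\ip wZ$ has the law of $\varsigma Am+\lambda a\xi$. By symmetry,
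\[
  \Pr[\ip wZ\ge1]=\tfrac12\big(1-\Pr[\,|Am+\lambda a\xi|<1\,]\big).
\]
Suppose $m\le A^{-1/2}$. Among intervals of a given length, the centered one has the largest
Cauchy measure. So the right side is at least $\frac1\pi\arctan(\lambda a)$. As
$a\ge2t_c-A^{-1/2}$, this is at least $\phi(\kappa't_c)-o(1)$.

Suppose $m>A^{-1/2}$. At distance $r$ from the origin, a centered Cauchy density of any
scale is at most $1/(2\pi r)$. Since $Am>\sqrt A$, we get
$\Pr[|Am+\lambda a\xi|<1]\le1/(\pi(\sqrt A-1))$. The success probability is thus
$1/2-o(1)$.

\paragraph{Convex regions.}
Let $K=K_c\cap(-K_c)$. By symmetry, $\Pr[Z\notin K_c]\ge\frac12\Pr[Z\notin K]$. Put
$a_j=\max\{h^+_{c,j},h^-_{c,j}\}$, $s_j=\lambda a_jb_j$ and $s=\sum_js_j$.
By~\eqref{eq:lp2}, $s\ge\lambda t_c$, and we may assume $s>0$.

The set $K$ is convex and symmetric. If it contains $z$ and $z'$, then it contains
$\pm(z-z')/2$. Hence it meets each line parallel to the $j$-th axis in an interval of length
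at most $2/a_j$. Write $\xi_j=G_j/|G'_j|$, where all $G_j$, $G'_j$ and a further variable $G$
are independent standard Gaussians. If $s_j>0$ and everything except $G_j$ is fixed, then
$Z\in K$ confines $G_j$ to an interval of length at most $2|G'_j|/s_j$. We condition on all
the $G'_j$ and use this bound for the best index $j$. This gives
\[
  \Pr[Z\in K]\le\Pr\Big[|G|\le\min_{j:s_j>0}|G'_j|/s_j\Big].
\]
Let $c_0=\sqrt{2/\pi}$. The density of $|G|$ is at most $c_0$. Moreover,
$\Pr[|G|\ge r]\le e^{-c_0r}$ for $r\ge0$, because this tail is log-concave and has slope
$-c_0$ at $0$. Consequently,
\[
  \Pr[Z\in K]\le\E e^{-c_0s|G|}\le\int_0^{1/c_0}c_0e^{-c_0sr}\,dr
  =\frac{1-e^{-s}}{s}\le\frac2{2+s}.
\]
So $\Pr[Z\notin K_c]\ge s/(4+2s)$. This is at least $\psi(\kappa't_c)$, because
$s\ge\frac43\kappa't_c$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg}]
It remains to assemble the attack. At each data point draw $Z$ as in~\eqref{eq:attack}, and
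replace it by $0$ if its norm exceeds $\kappa\epsilon\ln N$. By Lemmas~\ref{lem:norm}
and~\ref{lem:success}, for large $N$ each pair $(c,x)$ of a half-space instance is misled
with probability at least $\phi(\kappa t_{c,x})-\eta/2$. For a single data point,
$t_{c,x}\ge\LP_\epsilon$. In general, concavity gives
$\phi(\kappa t_{c,x})\ge\phi(\kappa)t_{c,x}$, and we average using~\eqref{eq:lp3}. The same
argument applies to convex instances with $\psi$ in place of $\phi$.

Output the uniform distribution over $O(\eta^{-2}\log|C|)$ independent draws of this attack.
By Hoeffding's inequality, with probability at least $3/4$ it lowers the expected loss of no
member by more than $\eta/2$.

Finite precision does no harm. We compute $Z$ to polynomially many bits, rounding
symmetrically, and multiply it by a fixed rational between $1$ and $\kappa/\kappa'$
(exclusive) before testing its norm. The Lipschitz constant of $h_{c,x}$ is at most
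$\max_jh^\pm_{c,x,j}$, so every misclassification at a correct pair is preserved. The other
pairs need only symmetry, and the bound of Lemma~\ref{lem:norm} stays below
$\kappa\epsilon\ln N$.\qed
\end{proof}

\paragraph{Known mixtures.}
Suppose the attacker knows the probabilities with which the members are chosen, as in the
best-response problem of~\cite{perdomo}, and wants to maximize the expected loss.
Corollary~\ref{cor:value} holds for this objective too. For the algorithm, replace the
constraints~\eqref{eq:lp3} by their weighted average and output the best sampled attack. For
the lower bound, use the uniform mixture. The unsatisfiable case of Theorem~\ref{thm:hard}
bounds its loss directly. In the satisfiable case, averaging shows that one perturbation
misleads a fraction $\alpha$ of the members.

\section{Conclusion and Future Work}
For binary linear members, a linear program with Cauchy noise attains the best asymptotic
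trade-off between the $\ell_1$ attack bound and the misclassification value that is possible
in polynomial time, assuming $\NP\not\subseteq\BPT(n^{O(\log\log n)})$. For members with
convex safe regions, it is optimal up to a constant factor in the attack bound. We have not
determined that constant, even for linear classifiers with three labels. It is also open
whether the lower bound follows from $\mathbf{P}\ne\NP$ alone. For general ReLU networks, the
LP still certifies robustness when it is given open convex subsets of the safe regions, but
we prove no approximation guarantee in that case.

\begin{thebibliography}{99}

\bibitem{amos}
Amos, B., Xu, L., Kolter, J.Z.: Input convex neural networks. In: ICML (2017)

\bibitem{bhangale}
Bhangale, A., Saptharishi, R., Varma, G., Venkat, R.: On fortification of projection games.
arXiv:1504.05556 (2015)

\bibitem{bv}
Bhaskara, A., Vijayaraghavan, A.: Approximating matrix $p$-norms. In: SODA (2011)

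\bibitem{dbouk}
Dbouk, H., Shanbhag, N.R.: Adversarial vulnerability of randomized ensembles. In: ICML (2022)

\bibitem{feige}
Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM \textbf{45}(4),
634--652 (1998)

\bibitem{fgkp}
Feldman, V., Gopalan, P., Khot, S., Ponnuswami, A.K.: On agnostic learning of parities,
monomials, and halfspaces. SIAM J. Comput. \textbf{39}(2), 606--645 (2009)

\bibitem{gnecco}
Gnecco Heredia, L., Negrevergne, B., Chevaleyre, Y.: Lattice climber attack: Adversarial
attacks for randomized mixtures of classifiers. arXiv:2506.10888 (2025)

\bibitem{gross}
Gross, D., Jansen, N., P\'erez, G.A., Raaijmakers, S.: Robustness verification for classifier
ensembles. arXiv:2005.05587 (2020)

\bibitem{gr}
Guruswami, V., Raghavendra, P.: Hardness of learning halfspaces with noise. SIAM J. Comput.
\textbf{39}(2), 742--765 (2009)

\bibitem{hastad}
H\aa stad, J.: Clique is hard to approximate within $n^{1-\epsilon}$. Acta Math.
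\textbf{182}, 105--142 (1999)

\bibitem{hk}
H\aa stad, J., Khot, S.: Query efficient PCPs with perfect completeness. Theory Comput.
\textbf{1}(7), 119--148 (2005)

\bibitem{indyk}
Indyk, P.: Stable distributions, pseudorandom generators, embeddings, and data stream
computation. J. ACM \textbf{53}(3), 307--323 (2006)

\bibitem{katz}
Katz, G., Barrett, C.W., Dill, D.L., Julian, K., Kochenderfer, M.J.: Reluplex: An efficient
SMT solver for verifying deep neural networks. In: CAV. LNCS, vol. 10426, pp. 97--117.
Springer (2017)

\bibitem{moshkovitz}
Moshkovitz, D.: Parallel repetition from fortification. In: FOCS (2014)

\bibitem{perdomo}
Perdomo, J.C., Singer, Y.: Robust attacks against multiple classifiers. arXiv:1906.02816
(2019)

\bibitem{pfrommer}
Pfrommer, S., Anderson, B.G., Piet, J., Sojoudi, S.: Asymmetric certified robustness via
feature-convex neural networks. In: NeurIPS (2023)

\bibitem{pinot}
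Pinot, R., Ettedgui, R., Rizk, G., Chevaleyre, Y., Atif, J.: Randomization matters. How to
defend against strong adversarial attacks. In: ICML (2020)

\bibitem{st}
Samorodnitsky, A., Trevisan, L.: A PCP characterization of NP with optimal amortized query
complexity. In: STOC (2000)

\bibitem{stein}
Stein, E.M., Weiss, N.J.: On the convergence of Poisson integrals. Trans. Amer. Math. Soc.
\textbf{140}, 35--54 (1969)

\bibitem{vc}
Vapnik, V.N., Chervonenkis, A.Y.: On the uniform convergence of relative frequencies of
events to their probabilities. Theory Probab. Appl. \textbf{16}(2), 264--280 (1971)

\bibitem{wu}
Wu, S.X., Ma, W.K., So, A.M.C.: Physical-layer multicasting by stochastic transmit
beamforming and Alamouti space-time coding. arXiv:1305.2123 (2013)

\bibitem{zuckerman}
Zuckerman, D.: On unapproximable versions of NP-complete problems. SIAM J. Comput.
\textbf{25}(6), 1293--1304 (1996)

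\end{thebibliography}

\end{document}
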